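# Minimax risk over $l_p$-balls for non-convex $l_q$-error

Claude

*Autonomous unpublished manuscript*

**Summary.** The mean of $N_n(\theta,\sigma^2I)$ is to be estimated over an $l_p$ ball with loss $\sum|\hat\theta_i-\theta_i|^q$. For $p\ge q\ge1$ and vanishing signal-to-noise ratio, Donoho and Johnstone showed that zero, linear and threshold estimators are asymptotically minimax and that two-point priors are asymptotically least favorable. We show that $q\ge1$ cannot be relaxed: all these conclusions fail whenever $0<q<1$ and $p>q$. In that range, for large $n$ and vanishing signal-to-noise ratio, the minimax risk is an explicit fraction $\kappa(p,q)<1$ of the maximum risk of the zero estimator. It is attained by using the noise to randomize. We also find the next term of the expansion and show that $k$-point priors fall short by order $k^{-1-q}$. In the same range, linear estimators are not asymptotically minimax at any fixed or vanishing signal-to-noise ratio. For $p\ge2$ we obtain their minimax risk exactly, for every $n$.

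*Mathematics Subject Classification:* 62C20, 62G20, 31A15

## 1 Introduction

Let $y\sim N_n(\theta,\sigma^2I)$, with $\theta$ in the ball $\Theta=\{\theta:\|\theta\|_p\le r\}$. Write
$$R_N^*=\inf_{\hat\theta}\sup_{\theta\in\Theta}E_\theta\sum_1^n|\hat\theta_i-\theta_i|^q$$
for the minimax risk among non-randomized estimators, and $R_L^*$ for the minimax risk among estimators $Ay+c$. The signal-to-noise ratio is $\eta=n^{-1/p}r/\sigma$.

Donoho and Johnstone (1994), cited below as DJ, evaluated both risks for $q\ge1$. When $p\ge q$ and $\eta\to0$, both are asymptotic to $n\sigma^q\eta^q$, the maximum risk of $\hat\theta=0$. Threshold rules attain this value, and a two-point prior proves the lower bound (DJ, Theorems 5, 7 and 12). For $p<q$, Zhang (2012) extended their theory to very sparse balls, and Abramovich et al. (2006) worked with all loss exponents $0<q\le2$. The non-convex losses cause no change of picture there.

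This paper concerns the region $q<1$, $p>q$, where the picture does change. Hodges and Lehmann (1950) observed, for binomial data, that such losses can make randomization necessary. We determine how much randomization gains over $l_p$ balls, how it must be done, and how much of the gain linear estimators can secure.

### *A result for the hypercube*

**Theorem 1** *Let $0<q<1$ and $\Theta=[-r,r]^n$, with $n$ and $r$ fixed. As $\sigma\to\infty$,*
$$\frac{R_N^*}{nr^q}\to\frac1{\sqrt\pi}\,\Gamma\Big(\frac{1+q}2\Big)\Gamma\Big(1-\frac q2\Big)<1 .$$

Every constant estimator has maximum risk at least $nr^q$. So data that carry no information in the limit still reduce the risk, because they supply a random guess which the parameter cannot anticipate. The limit is about $0.847$ for $q=1/2$. Its $1/q$-th power tends to $1/2$ as $q\to0$.

### *General conclusions*

**Throughout, $0<q<1$ and $q<p\le\infty$.** Constants $c,C$ depend only on $p,q$ unless stated otherwise. Let $Z\sim N(0,1)$, with density $\phi$ and distribution function $\Phi$, and put $c_q=E|Z|^q$.

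Let $\mathcal F_p(\eta)$ be the set of distributions with $\int|\mu|^pdF\le\eta^p$ (support in $[-\eta,\eta]$ if $p=\infty$). Let $\rho(F)$ be the Bayes risk for estimating $\mu$ from $N(\mu,1)$, and $\rho(\eta)=\sup_{\mathcal F_p(\eta)}\rho(F)$.

Let $B$ have the law $\omega$ with density proportional to $(1-u^2)^{-(1+q)/2}$ on $(-1,1)$. Set
$$m_t=E|B|^t=\frac{\Gamma(\frac{t+1}2)\,\Gamma(1-\frac q2)}{\sqrt\pi\,\Gamma(1+\frac{t-q}2)},\qquad s=m_p^{-1/p},\qquad \kappa=m_qs^q .\tag{1}$$
Then $\kappa<1$ by Jensen's inequality, and the law $\omega_s$ of $sB$ belongs to $\mathcal F_p(1)$.

Let $T$ be independent of $B$, with density $(p-q)t^{p-q-1}$ on $(0,1)$, and let $G$ be the distribution function of $sTB$. For $p=\infty$ take $s=T=1$. Finally put
$$d_0(x)=G^{-1}(\Phi(x)),\qquad \gamma=E\,Zd_0(Z)>0 .$$

**Theorem 2** *(a) For fixed $\eta>0$, $R_N^*\sim n\sigma^q\rho(\eta)$ as $n\to\infty$.*

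*(b) As $\eta\to0$, uniformly in $n$,*
$$R_N^*=n\sigma^q\eta^q\,\{\kappa(1-q\gamma\eta)+o(\eta)+O(1/n)\},\tag{2}$$
*and the term $O(1/n)$ is absent if $p=\infty$. The estimator $\hat\theta_i=\sigma\eta\,d_0(y_i/\sigma)$ has maximum risk at most $n\sigma^q\eta^q(\kappa+C\eta)$.*

Theorem 1 is the case $p=\infty$ of (b). Thus the univariate reduction of DJ survives, while its solution changes. The new solution is unique in the following sense.

**Theorem 3** *Consider the univariate problem as $\eta\to0$.*

*(a) If $F_\eta\in\mathcal F_p(\eta)$ and $\rho(F_\eta)\sim\kappa\eta^q$, then the law of $\mu/\eta$ under $F_\eta$ tends to $\omega_s$.*

*(b) If rules $\delta_\eta$ have maximum risk over $\mathcal F_p(\eta)$ at most $\eta^q(\kappa+o(1))$, then the law of $\delta_\eta(Z)/\eta$ tends to $G$.*

*(c) If that risk is at most $\eta^q(\kappa(1-q\gamma\eta)+o(\eta))$, then $\delta_\eta(Z)/\eta\to d_0(Z)$ in probability.*

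The two tools used for $q\ge1$, priors on a few points and thresholding, are therefore inadequate. The next theorem measures by how much.

**Theorem 4** *(a) Every $F\in\mathcal F_p(\eta)$ supported on at most $k$ points has $\rho(F)\le\eta^q(\kappa-ck^{-1-q})$, where $c>0$. Some such $F$ has $\rho(F)\ge\eta^q(\kappa-Ck^{-1-q}-C\eta)$.*

*(b) Soft and hard thresholding, with any common threshold, even a data-dependent one, have maximum risk at least $n\sigma^q\eta^q(1-\eta-Cn^{-1/2})$.*

A linear estimator can also randomize, but only with Gaussian noise. Put
$$g_b(m)=E|bZ-m|^q,\qquad \kappa_L=\inf_{b\ge0}\ \sup_{F\in\mathcal F_p(1)}\int g_b\,dF .$$

**Theorem 5** *(a) If $p\ge2$, then for all $n$, $r$ and $\sigma$,*
$$R_L^*=n\sigma^q\min_{0\le a\le1}E|aZ-(1-a)\eta|^q .$$

*(b) For every $p>q$, $R_L^*\sim\kappa_L\,n\sigma^q\eta^q$ as $n\to\infty$ and $\eta\to0$. Moreover $\kappa<\kappa_L<1$.*

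**Corollary 6** *Let $n\to\infty$. If $\eta\to0$, then $R_L^*/R_N^*\to\kappa_L/\kappa>1$. If $\eta>0$ is fixed, then $\liminf R_L^*/R_N^*>1$.*

So the phenomenon of Pinsker (1980) does not occur in our region. The low signal-to-noise case of linear optimality in DJ's Corollary 8 also disappears.

### *Discussion and remarks*

1. The correction in (2) is of order $\eta$, and it dominates the error terms when $n\eta\to\infty$ or $p=\infty$. For $q>1$, DJ's two-point prior shows that the relative correction is $O(\eta^2)$. The difference arises because, when $q<1$, all guesses in an interval are equally good without data. The faintest information then decides among them.

2. The potential theory we use is classical, and we claim no novelty for it. The law $\omega$ is the equilibrium measure of an interval (Pólya and Szegő 1931; Björck 1956), and $m_q$ is a rendezvous value in the sense of Gross (1964). Power-law mixtures of equilibrium measures, such as $G$, are analogues of the Ullman distributions of logarithmic potential theory (Mhaskar and Saff 1984). See Chafaï et al. (2022) for Riesz kernels in power external fields.

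3. The Bayes-minimax approach is that of DJ. Removal of randomization follows Dvoretzky et al. (1951), and differentiation of the value of a game follows Mills (1956).

4. The reduction to diagonal linear rules in DJ (Sects. 7 and 8.4) rests on convexity of the loss. We replace it by a fixed point choice of signs and a logarithmic inequality. Barnes et al. (2023) study when Bayes rules are linear, again for $q\ge1$.

5. The gain over the zero estimator is a constant factor, not a change of rate. We do not evaluate $R_L^*$ at fixed $\eta$ when $q<p<2$, although Corollary 6 covers that case.

### *Outline of the paper*

Section 2 solves the problem with no data. Section 3 formulates the univariate problem as a compact game, and Sect. 4 expands its value and proves Theorem 3. Section 5 returns to $n$ dimensions and completes Theorem 2. Sections 6 and 7 prove Theorems 4 and 5 and Corollary 6. Two auxiliary arguments are in the Appendix. From now on $\sigma=1$. We often use $\big||x|^q-|x'|^q\big|\le|x-x'|^q$.

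## 2 The problem without data

Write $U_F(x)=\int|x-u|^qF(du)$, so that $\int U_F\,dF'=\int U_{F'}\,dF$. For a compactly supported signed measure $\lambda$ of total mass zero,
$$\int U_\lambda\,d\lambda=-C\int|\hat\lambda(t)|^2|t|^{-1-q}dt .$$
Hence
$$U_\lambda\text{ constant on }\operatorname{supp}\lambda\quad\Longrightarrow\quad\lambda=0 .\tag{3}$$
Section 8.1 verifies the classical formula
$$U_\omega(x)=m_q+q\int_1^{|x|\vee1}(z^2-1)^{(q-1)/2}dz .\tag{4}$$
Let $h(u)=1-q/p+(q/p)|u|^p$. When $p=\infty$, take $h=1$ and restrict $u$ to $[-1,1]$.

**Proposition 7** *(a) $U_{\omega_s}\ge\kappa$, with equality exactly on $[-s,s]$.*

*(b) $U_G\le\kappa h$, with equality exactly on $[-s,s]$.*

*(c) If $F\in\mathcal F_p(1)$ and $U_F\ge\kappa$ on $[-s,s]$, then $F=\omega_s$.*

*(d) If a distribution $G'$ satisfies $\int U_{G'}dF\le\kappa$ for all $F\in\mathcal F_p(1)$ supported in $[-2s,2s]$, then $G'=G$.*

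*Proof.* Part (a) is (4) rescaled. It includes (b) when $p=\infty$.

For (b) with $p<\infty$, let $U(x)=E|TB-x|^q=E\,T^qU_\omega(x/T)$. Then $U(0)=m_q(1-q/p)$, and for $x>0$, (4) gives
$$U'(x)=q(p-q)\int_0^{x\wedge1}t^{p-q-1}(x^2-t^2)^{(q-1)/2}dt .\tag{5}$$
With upper limit $x$, the integral is a constant multiple of $x^{p-1}$. So $U(x)\le U(0)+\beta|x|^p$ for a constant $\beta$, with equality exactly on $[-1,1]$. Integrating against $\omega$ gives $U(0)+\beta m_p=m_q$. This determines $\beta$, and rescaling by $s$ proves (b). Formulas (4) and (5) also show that, as $\varepsilon\downarrow0$,
$$U_{\omega_s}(s+\varepsilon)-\kappa\asymp\varepsilon^{(1+q)/2},\qquad(\kappa h-U_G)(s+\varepsilon)=O(\varepsilon^{(3+q)/2}).\tag{6}$$

For (c), we have $\kappa\le\int U_F\,dG=\int U_G\,dF\le\kappa\int h\,dF\le\kappa$. Equality forces $F$ to be supported on $[-s,s]$, with $U_F=\kappa$ there. Now apply (3).

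For (d), taking $F=\omega_s$ and using (a) shows that $G'$ is supported on $[-s,s]$ and that $\int U_{G'}d\omega_s=\kappa$. If $p=\infty$, it follows that $U_{G'}=\kappa$ on $[-1,1]$, and (3) applies.

If $p<\infty$, Lagrange duality gives $\alpha$ and $\beta'\ge0$ with $\alpha+\beta'\le\kappa$ and
$$U_{G'}(u)\le\alpha+\beta'|u|^p\qquad(|u|\le2s).\tag{7}$$
Integration against $\omega_s$ shows that equality holds on $[-s,s]$. By (3),
$$G'=tG+(1-t)\omega_s,\qquad t=\beta'p/(\kappa q).$$
Evaluating (7) at $s+\varepsilon$ and using (6) gives $t\ge1$. On the other hand, the $G$-mass of $(s-\varepsilon,s)$ is at most $P(T>1-\varepsilon/s)$ times its $\omega_s$-mass. Positivity of $G'$ therefore gives $t\le1$. ∎

## 3 A Bayes-minimax game

Write $\mu=\eta u$ and write the estimate as $\eta w$. Fix $M\ge s$. A randomized rule with values in $[-M,M]$ is described by a law $\Pi$ for $(x,w)$ on $\mathbb R\times[-M,M]$ whose first marginal is $N(0,1)$. Its risk, divided by $\eta^q$, is
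$$\mathcal R_\eta(\Pi,u)=\int|w-u|^q\,e^{\eta ux-\eta^2u^2/2}\,d\Pi .$$
Put $\mathcal R_\eta(\Pi,F)=\int\mathcal R_\eta(\Pi,u)F(du)$.

Let $\mathcal P_+=\mathcal F_p(1)$, and let $\mathcal P_-$ consist of those members supported in $[-M,M]$. These sets, and the set of rules, are convex and weakly compact. The function $\mathcal R_\eta(\Pi,u)$ is jointly continuous and at most $(M+|u|)^q$. Since $p>q$, this bound is uniformly integrable over $\mathcal P_+$, so $\mathcal R_\eta(\Pi,F)$ is jointly continuous.

By the minimax theorem (Sion 1958), the games in which $F$ ranges over $\mathcal P_\pm$ have saddlepoints. Denote their values by $V_\pm(\eta)$.

**Proposition 8** *We have*
$$V_-\le\eta^{-q}\rho(\eta)\le V_+\le V_-+2^qM^{q-p},\qquad R_N^*\le n\eta^qV_+ .$$
*Here $M^{q-p}=0$ if $p=\infty$.*

*Proof.* For priors in $\mathcal P_-$, clipping a rule to $[-M,M]$ cannot increase its risk. This gives the first inequality. The second holds because $V_+$ restricts the available rules. For the third, moving the mass of $F$ outside $[-M,M]$ to zero lowers $\mathcal R_\eta(\Pi,F)$ by at most $\int_{|u|>M}(2|u|)^qdF\le2^qM^{q-p}$.

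To remove randomization from a minimax $\Pi$, cut the line into $j$ intervals of equal Gaussian mass. On each interval $J$, use a quantile transform to map the conditional law of $Z$ to the $\Pi$-conditional law of $w$ given $x\in J$. The resulting non-randomized rules converge weakly to $\Pi$, so their maximum risks over $\mathcal P_+$ tend to $V_+$.

Apply these rules co-ordinatewise. The empirical distribution of $\theta/\eta$ lies in $\mathcal P_+$ for every $\theta\in\Theta$, which gives the last assertion. ∎

## 4 Asymptotics for small $\eta$

Take $M=2s$ in this section.

**Proposition 9** *As $\eta\to0$, $V_\pm(\eta)=\kappa(1-q\gamma\eta)+o(\eta)$.*

*Proof.* For $|w|\le M$ we have $\big||w-u|^q-|u|^q\big|\le C(1+|u|)^{q-1}$. The $L_1$ distance between $N(\eta u,1)$ and $N(0,1)$ is at most $\eta|u|$. Hence
$$|\mathcal R_\eta(\Pi,u)-\mathcal R_0(\Pi,u)|\le C\eta(1+|u|)^q .\tag{8}$$
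Expand the likelihood ratio for bounded $u$, and use (8) and uniform integrability for the remainder. Uniformly in $\Pi$ and $F\in\mathcal P_+$,
$$\mathcal R_\eta=\mathcal R_0+\eta\Delta+o(\eta),\qquad\Delta(\Pi,F)=\int u\int x|w-u|^q\,d\Pi\,F(du),\tag{9}$$
and $\Delta$ is jointly continuous.

By Proposition 7, both games have value $\kappa$ at $\eta=0$. The only optimal prior is $\omega_s$, and the optimal rules are exactly those with second marginal $G$.

We evaluate $\Delta$ on these. Write
$$\int u|w-u|^q\omega_s(du)=wU_{\omega_s}(w)-\int(w-u)|w-u|^q\omega_s(du).$$
The last integral vanishes at $w=0$ and has derivative $(1+q)\kappa$ on $[-s,s]$. So the left side equals $-q\kappa w$ there, and for optimal $\Pi$,
$$\Delta(\Pi,\omega_s)=-q\kappa\int xw\,d\Pi\ \ge\ -q\kappa\gamma .\tag{10}$$
This is the rearrangement inequality. Equality holds only for the law $\Pi_0$ of $(Z,d_0(Z))$.

Let $(\Pi_\eta,F_\eta)$ be a saddlepoint of either game. Every limit point as $\eta\to0$ is a saddlepoint at $\eta=0$. In particular $F_\eta\to\omega_s$. By (9),
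$$\kappa+\eta\Delta(\Pi_\eta,\omega_s)+o(\eta)\le\mathcal R_\eta(\Pi_\eta,\omega_s)\le V_\pm\le\mathcal R_\eta(\Pi_0,F_\eta)\le\kappa+\eta\Delta(\Pi_0,F_\eta)+o(\eta).\tag{11}$$
Continuity of $\Delta$ and (10) finish the proof. ∎

*Proof of Theorem 3.* For (a), comparison with constant estimators shows that any limit $F$ of the rescaled priors has $U_F\ge\kappa$. Apply Proposition 7(c).

For (b) and (c), clip $\delta_\eta/\eta$ to $[-M,M]$ and call the resulting rule $\Pi_\eta$. Clipping does not increase the risk on $\mathcal P_-$. By (8) and Proposition 7(d), every limit of $\Pi_\eta$ has second marginal $G$. Since $s<M$, clipping occurs with vanishing probability, and (b) follows.

Under the hypothesis of (c), the first inequality of (11) gives $\limsup\Delta(\Pi_\eta,\omega_s)\le-q\kappa\gamma$. By (10), $\Pi_\eta\to\Pi_0$. As $d_0$ is continuous, this is the asserted convergence in probability. ∎

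## 5 Sharpness in $n$ dimensions

We now prove Theorem 2. The upper bounds follow from Propositions 8 and 9. The bound for the explicit estimator follows from Proposition 7(b) and (8).

If $p=\infty$, an i.i.d. prior gives $R_N^*\ge n\eta^qV_-$, which proves both lower bounds. So let $p<\infty$.

*Part (a).* Take a least favorable prior in $\mathcal P_-$, rescale it by $\eta$, and mix it with a point mass at zero of weight $\varepsilon$. Call the result $F'$. Its $p$-th moment is less than $\eta^p$, and $\rho(F')\ge(1-\varepsilon)\eta^qV_-$ by concavity.

Under the i.i.d. prior $F'$, $P(\theta\notin\Theta)\to0$. Clip the co-ordinates of any estimator to $[-M\eta,M\eta]$. Then
$$n\rho(F')\le\text{Bayes risk of the clipped estimator}\le\text{maximum risk over }\Theta+o(n),\tag{12}$$
where the last risk is that of the original estimator. Let $\varepsilon\to0$ and $M\to\infty$, and use Proposition 8.

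*Part (b).* We use a stratified prior in order to keep the error down to $O(1/n)$. Take $M=2s$ and $\eta'=\eta(1+M^p/n)^{-1/p}$. Let $F\in\mathcal P_-$ be least favorable at $\eta'$. By concavity we may take $F$ symmetric. Let $H$ be the quantile function of $|u|$ under $F$.

Put $t_j=H((j-\xi_j)/n)$, with $\xi_j$ independent and uniform on $(0,1)$. Then
$$\sum t_j^p\le n\int_0^1H^p+M^p\le n+M^p .$$
Let $\theta_i=\eta'\varepsilon_it_{\pi(i)}$, with independent random signs $\varepsilon_i$ and a uniform random permutation $\pi$. Then $\theta\in\Theta$ surely, and each $\theta_i/\eta'$ has law $F$.

Given $\theta_1$ and $\pi(1)=j$, the law $P_j$ of $(y_2,\dots,y_n)$ depends only on $j$. The magnitudes underlying $P_j$ and $P_1$ can be coupled so as to differ in at most one position. In that position the observation has density $\frac12\{\phi(x-\tau)+\phi(x+\tau)\}$ with $\tau\le M\eta$. This density is within $C\eta^2$ of $\phi$ in $L_1$. Thus $\|P_j-P_1\|_1\le C\eta^2$.

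It follows that the law of $(\theta_1,y)$ is within $C\eta^2$ of a law under which $(y_2,\dots,y_n)$ is independent of $(\theta_1,y_1)$. Clipped estimators have loss at most $(2M\eta')^q$ in each co-ordinate. Therefore
$$R_N^*\ge n\eta'^q\{V_-(\eta')-C\eta^2\},$$
and Proposition 9 gives (2). ∎

## 6 Discrete priors and threshold rules

*Proof of Theorem 4(a).* Rescale the prior to lie in $\mathcal F_p(1)$. Constant estimators show that its Bayes risk is at most $\eta^q\min U_F$. If the first assertion fails, there are therefore priors $F_j$ on at most $k_j$ points with
$$\min U_{F_j}=\kappa-\varepsilon_j,\qquad\varepsilon_jk_j^{1+q}\to0 .$$
By Proposition 7(c), $F_j\to\omega_s$.

Since $\int U_{F_j}dG\le\kappa$, we have $\int|U_{F_j}-\kappa|\,dG\le2\varepsilon_j$. The density of $G$ is bounded below on $I=[-3s/4,3s/4]$, so
$$\int_I|U_{F_j}-U_{\omega_s}|\le C\varepsilon_j .\tag{13}$$

Divide $[-s/2,s/2]$ into $2k_j$ equal open intervals. At least $k_j$ of them contain no atom. Place a rescaled copy of a fixed smooth bump of height one in each of these, and call the sum $f$. Then
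$$\int f\,dF_j=0,\qquad\int f\,d\omega_s\ge c,\qquad|f''|\le Ck_j^2 .$$
The Fourier transform of $|x|^q$ is a non-zero multiple of $|t|^{-1-q}$. Hence, up to an additive constant, $f=|\cdot|^q*\psi$, where $\psi$ is a fixed multiple of
$$\int\{2f(x)-f(x+t)-f(x-t)\}\,|t|^{-2-q}dt .$$
This formula gives $|\psi|\le Ck_j^{1+q}$ everywhere, and $|\psi(x)|\le C(1+|x|)^{-2-q}$ outside $I$. Also $|U_{F_j}-U_{\omega_s}|\le2$, and this difference tends to zero pointwise. By (13) and dominated convergence,
$$c\le\int\psi\,(U_{\omega_s}-U_{F_j})\le Ck_j^{1+q}\varepsilon_j+o(1),$$
a contradiction.

For the second assertion, partition $[-s,s]$ into $O(k)$ intervals, each with length and $\omega_s$-mass at most $1/k$. Collapse the mass of each interval to its mean, obtaining $F$. The function $|x-\cdot|^q$ is concave on every interval except the one containing $x$. Hence $U_F\ge\kappa-k^{-1-q}$ everywhere.

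If $p\ge1$, then $F\in\mathcal F_p(1)$ by Jensen's inequality. If $p<1$, the $p$-th moment increases by at most
$$Ck^{-1-p}+Ck^{-2}\int_{|u|\ge1/k}|u|^{p-2}d\omega_s\le Ck^{-1-p}.$$
A rescaling then restores the constraint at cost $O(k^{-1-q})$. Apply (8), and replace $k$ by a constant multiple. ∎

*Proof of Theorem 4(b).* Take $\theta=(\eta,\dots,\eta)$. A co-ordinate has error less than $\eta$ only if its estimate lies in $(0,2\eta)$. For either kind of thresholding, this places $y_i$ in an interval of length $2\eta$ that is common to all $i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the largest fraction of observations in any such interval has expectation at most $2\eta\phi(0)+Cn^{-1/2}$. ∎

## 7 Linear minimax risk

The function $g_b(m)$ is strictly increasing and strictly concave in $m^2$. This follows from
$$|x|^q=C\int_0^\infty(1-e^{-\lambda x^2})\lambda^{-1-q/2}d\lambda,\qquad Ee^{-\lambda(bZ-m)^2}=\frac{e^{-\lambda m^2/(1+2\lambda b^2)}}{\sqrt{1+2\lambda b^2}} .$$
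The rules $ay$ give $R_L^*\le n\rho_L(\eta)$, where
$$\rho_L(\eta)=\min_{0\le a\le1}\ \sup_{F\in\mathcal F_p(\eta)}\int g_a((1-a)\mu)\,F(d\mu).$$
When $p\ge2$, concavity shows that the supremum equals $g_a((1-a)\eta)$. This is the upper bound in Theorem 5(a).

Now consider an arbitrary rule $Ay+c$. Let $b_i$ be the Euclidean norm of row $i$ of $A$, and put $o_i^2=b_i^2-a_{ii}^2$. The risk is $\sum g_{b_i}((A\theta+c-\theta)_i)$.

**Lemma 10** *Given $t_1,\dots,t_n\in[0,t]$, there are independent random $\theta_i\in\{\pm t_i\}$ for which $(A\theta+c-\theta)_i=e_i+N_i$, where $N_i$ is independent of $e_i$ and*
$$|e_i|\ge|1-a_{ii}|\,t_i,\qquad EN_i=0,\qquad EN_i^2\le o_i^2t^2 .$$

*Proof.* For $m\in[-1,1]^n$ put $d_i(m)=c_i+\sum_{j\ne i}a_{ij}t_jm_j$. Let $\operatorname{Sgn}$ be the sign function, with $\operatorname{Sgn}(0)=[-1,1]$. Kakutani's theorem gives an $m$ with $m_i\in\operatorname{Sgn}((a_{ii}-1)d_i(m))$ for all $i$.

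Take independent signs $\varepsilon_i$ with means $m_i$, and set
$$\theta_i=\varepsilon_it_i,\qquad e_i=(a_{ii}-1)\theta_i+d_i(m),\qquad N_i=\sum_{j\ne i}a_{ij}t_j(\varepsilon_j-m_j).$$
The two summands of $e_i$ never have opposite signs. The other claims are immediate. ∎

*Proof of Theorem 5(a).* Apply Lemma 10 with all $t_i=\eta$. Fix a row, condition on $e_i$, and drop the index $i$, writing $a=a_{ii}$. Put $X=b+|e+N|/\eta$. By homogeneity,
$$g_b(e+N)=X^q\,g_{b/X}\big((1-b/X)\eta\big)\ge X^q\rho_L(\eta).$$
Since $X^q\ge1+q\log X$, it suffices to prove $E\log X\ge0$.

If $b=0$ or $b\ge1$, then $X\ge1$. Suppose $0<b<1$. Then $X\ge\max(b,1+D)$, where $D=b-a+\operatorname{sgn}(e)N/\eta$, and
$$ED=b-a,\qquad ED^2\le(b-a)^2+b^2-a^2=2b(b-a).\tag{14}$$
We claim that
$$\log\max(b,1+D)\ge D-\frac{D^2}{2b}.\tag{15}$$
Indeed, $\log x-(x-1)+(x-1)^2/(2b)$ has derivative $(x-1)(1/b-1/x)$. Its minimum over $x\ge b$ is therefore zero, attained at $x=1$. This proves (15) for $D\ge b-1$. For $D<b-1$ the left side is constant and the right side is increasing, so (15) persists.

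Taking expectations in (15) and using (14) gives $E\log X\ge0$. ∎

For $p<2$ the least favorable magnitudes need not be equal, and we use the following bound.

**Lemma 11** *For $K\ge1$, the maximum risk of $Ay+c$ over $\Theta$ is at least*
$$n\{\rho_L(\eta)-\eta^qK^{q-p}\}-(K\eta)^q\Big\{1+\sum_i(1\wedge o_i)^q\Big\}.$$

*Proof.* Put $a_i=b_i\wedge1$ and $f_i(t)=g_{a_i}((1-a_i)t)$. Then $|f_i(t)-f_i(t')|\le|t-t'|^q$. We first find $t_i\in[0,K\eta]$ with $(t_i)\in\Theta$ and
$$\sum f_i(t_i)\ge n\{\rho_L(\eta)-\eta^qK^{q-p}\}-(K\eta)^q .\tag{16}$$
For $p=\infty$ take $t_i=\eta$.

Otherwise, maximize $\sum\int f_i\,dF_i$ over distributions $F_i$ on $[0,K\eta]$ subject to $\sum\int t^pdF_i\le n\eta^p$. By duality the maximum equals
$$\sum_i\Big\{\beta\eta^p+\sup_{0\le t\le K\eta}(f_i(t)-\beta t^p)\Big\}$$
for some $\beta\ge0$. Truncating $|\mu|$ at $K\eta$ lowers $\int f_i\,dF$ by at most $\eta^qK^{q-p}$ for $F\in\mathcal F_p(\eta)$. So each term is at least $\rho_L(\eta)-\eta^qK^{q-p}$. There is only one constraint, so an extreme maximizer has at most one non-degenerate $F_i$. Moving that one to zero proves (16).

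Apply Lemma 10 to these $t_i$. Since $|1-a_{ii}|\ge1-a_i$,
$$Eg_{b_i}(e_i+N_i)\ge f_i(t_i)-E|N_i|^q\ge f_i(t_i)-(K\eta\,o_i)^q .$$
The left side is also at least $g_{b_i}(0)\ge f_i(t_i)-(K\eta)^q$. Sum over $i$. ∎

*Proof of Theorem 5(b).* The minimizing $a$ in $\rho_L(\eta)$ satisfies $c_qa^q\le\eta^q$. Writing $a=b\eta$, with $b$ bounded, gives $\rho_L(\eta)\sim\kappa_L\eta^q$.

Any linear rule with maximum risk at most $2n\eta^q$ has $c_q\sum b_i^q\le2n\eta^q$. Hence $\sum o_i^q=o(n)$. Lemma 11, followed by $K\to\infty$, gives the matching lower bound.

The infimum defining $\kappa_L$ is attained, because the objective is continuous in $b$ and tends to infinity. No normal law equals $G$, so Proposition 7(d) gives $\kappa_L>\kappa$.

Finally, $|u|^q\le h(u)$, with a uniform gap outside $\frac12\le|u|\le2$. Outside that set use $g_b(u)\le|u|^q+c_qb^q$. On that set, uniformly as $b\to0$,
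$$g_b(u)=|u|^q-\tfrac12q(1-q)|u|^{q-2}b^2+o(b^2).$$
So $\sup(g_b-h)<0$ for small $b>0$, and $\kappa_L<1$. ∎

*Proof of Corollary 6.* The case $\eta\to0$ follows from Theorems 2 and 5. Fix $\eta$, and suppose that along a subsequence some linear rules have maximum risk $n\rho(\eta)+o(n)$. We show that they are nearly diagonal.

Use the i.i.d. prior $F'$ of Sect. 5. Let $L(w)=E(|w-\theta_i|^q\mid y)$, which depends on $y$ only through $y_i$. With probability at least $1/2$ we have $L(0)\le2\eta^q$. On that event,
$$L(w)\ge\min L+1\quad\text{whenever}\quad|w|\ge K_0=(4\eta^q+1)^{1/q}.$$
Given $\theta$ and $y_i$, the estimate of $\theta_i$ is normal with standard deviation $o_i$. If $o_i\ge\zeta>0$, its modulus exceeds $K_0$ with probability at least $P(\zeta|Z|\ge K_0)$. For $M\eta\ge K_0$, the clipped estimator thus has Bayes risk at least
$$n\rho(F')+\tfrac12P(\zeta|Z|\ge K_0)\,\#\{i:o_i\ge\zeta\}.$$

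We can make $\rho(F')$ arbitrarily close to $\rho(\eta)$. So (12) implies $\#\{i:o_i\ge\zeta\}=o(n)$ for each $\zeta>0$. Lemma 11 now gives $\rho(\eta)\ge\rho_L(\eta)$, contrary to Sect. 8.2. Together with Theorem 2(a), this proves the corollary. ∎

## 8 Appendix

### *1 The potential of $\omega$*

The function $U_\omega$ is even and locally absolutely continuous, with $U_\omega(0)=m_q$ and
$$U_\omega'(x)=q\int\operatorname{sgn}(x-u)|x-u|^{q-1}\omega(du).$$
For $|x|<1$, the substitution $u=(x+v)/(1+xv)$ turns the integral into
$$-(1-x^2)^{(q-1)/2}\int\operatorname{sgn}(v)|v|^{q-1}\omega(dv)=0 .$$
For $x>1$, the substitution $u=(1+xv)/(x+v)$ turns it into $(x^2-1)^{(q-1)/2}\int\omega(dv)$. This proves (4).

### *2 The inequality $\rho(\eta)<\rho_L(\eta)$*

On $\mathcal F_p(\eta)$, the Bayes risk is the infimum of the risks of bounded rules, each of which is weakly continuous in $F$. So it is upper semicontinuous and attains its maximum at some $F^*$.

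Let $a$ attain $\rho_L(\eta)$, and put $f(\mu)=g_a((1-a)\mu)$. If $\rho(\eta)=\rho_L(\eta)$, then $ax$ is Bayes for $F^*$, and $F^*$ maximizes $\int f\,dF$. We exclude each value of $a$.

*Case $a=1$.* Let $\chi(x)=\operatorname{sgn}(x)|x|^{q-1}\phi(x)$, which is integrable. Differentiating the Bayes risk under smooth compactly supported perturbations of the rule gives $\chi*F^*=0$ almost everywhere. The transform $\hat\chi$ is entire and not identically zero. Hence the characteristic function of $F^*$ vanishes almost everywhere, which is impossible.

*Case $a<1$.* We first show that $F^*$ has finite support. If $a=0$ or $p=\infty$, the support lies in $\{\pm\eta\}$, by Jensen's inequality or monotonicity respectively.

Otherwise, duality confines the support to the solutions of $f(\mu)=\alpha+\beta|\mu|^p$. Here $\beta>0$ because $f$ is unbounded. The function $f$ is real analytic and grows like $|\mu|^q$, so the solutions are bounded and cannot accumulate at a non-zero point. Since $f(\mu)-f(0)\asymp\mu^2$ near zero, accumulation at zero would force $p=2$. Analyticity would then give equality for all $\mu$, again contradicting the growth of $f$. So the support is finite.

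For a finitely supported prior, the posterior loss is strictly concave between consecutive atoms and strictly monotone outside their range. Every Bayes rule therefore takes values in the support almost surely. The rule $ax$ does not do so if $a>0$. Nor does it if $a=0$, since $0\notin\{\pm\eta\}$. ∎
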